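# Consistent Distributionally Robust Frequency Response Estimation Under Symmetric Noise Without Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies estimation of the frequency response function (FRF) of a linear time-invariant system from $Q$ repetitions of a sufficiently exciting non-steady-state experiment. The error bound for the Wasserstein distributionally robust (DR) estimator of Damjanovic, van Heusden and Simpson-Porco requires finite first moments and generally does not vanish as $Q$ grows. We show that their estimator can be inconsistent for every choice of radius. We then use the phase of the characteristic function to construct a convex DR estimator whose error bound is linear in the radius of a larger ambiguity set. Suppose that the repetitions are independent and identically distributed, the noise is symmetric and independent of the initial state, and a bound on a noise quantile is known. After calibration and for large $Q$, the error is $O(\sqrt{\log(2/\beta)/Q}+\rho)$ with probability $1-\beta$, where $\rho$ is a small, known contamination level. This rate is optimal. The bound needs no moments and does not depend on the law of the initial state.

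## I. Introduction

The frequency response function (FRF) of a linear time-invariant system is usually measured by applying the same input several times and combining the recorded output spectra [2]. In short experiments, each record contains a transient that depends on the unknown initial state. An estimator must then remove both this transient and the measurement noise.

Finite-sample FRF bounds are available for light-tailed noise [3], [4]. Heavy-tailed noise has been treated in the time domain under fourth-moment [5] and second-moment [6] assumptions. Symmetry can sometimes replace moments, as in exact confidence regions for regression [7] and robust location estimation [8]. The location results do not apply directly to non-steady-state spectra, because a varying initial state can make the law of the records asymmetric.

Methods based on Willems' fundamental lemma remove the transient exactly from noise-free data [9], [10]. For noisy data, Pedari et al. give an error bound under bounded noise (see [1, Sec. I]). Kiani and Lagoa [11] prove consistency for bounded trajectories and i.i.d. noise with four moments. The closest work is [1], which minimizes a convex upper bound on the worst-case expected residual over a Wasserstein ball. Its Theorem 1 and Proposition 1 bound the FRF error by a multiple of the optimal value, provided the ball contains the true law.

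Two limitations are noted in [1]. The bound is not a consistency result, and it excludes Cauchy noise, for which the reported numerical gains are largest. Weight calibration and performance under varying initial states are left there for future work.

*Contributions:* We address these points under the excitation condition of [1], without assuming controllability or a known system order.

1. Theorem 1 gives a convex DR estimator whose error bound is linear in the radius of an ambiguity set containing the Wasserstein ball. It covers all symmetric noise independent of the initial state, subject to a scaling condition that is checked on the data.
2. Corollary 1 gives finite-sample rates under adversarial contamination, including for asymmetric zero-mean noise with a moment of order $p>1$. Proposition 2 improves the bound of [1] under exactly the hypotheses used there.
3. Theorem 2 calibrates the weights from i.i.d. repetitions and a known noise quantile. The resulting bound does not depend on the law of the initial state, and Proposition 3 shows that its rate is optimal.
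4. Proposition 4 gives a plant for which no choice of radius makes the estimator of [1] consistent.

The main tool is a location functional that lies in the affine set of noise-free spectra and has a dimension-independent Lipschitz constant. Its ingredients have precedents. Invariance of the phase under symmetric noise is used in [12]–[14], and characteristic functions are used for robust mean estimation in [15]. Weighted average derivatives come from [16], and kernel ambiguity sets from [17], [18]. To our knowledge, the functional and its guarantees are new.

*Organization:* Section II treats noise-free data, and Section III describes the noise model and ambiguity sets. Section IV contains the main results. Section V examines two examples, and Section VI concludes. Proofs are in the Appendix.

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The pseudoinverse is $(\cdot)^\dagger$, vertical stacking is $\operatorname{col}$, and $\mathsf e_i$ is a canonical vector. A random vector $N$ is *symmetric* if $N$ and $-N$ have the same law. Expectation over $t\sim\mathcal N(0,I)$ is $\mathbb E_t$, and $\|f\|_t:=(\mathbb E_t|f(t)|^2)^{1/2}$.

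## II. Identification with Non-Steady-State Spectra

Let the unknown real system be
$$x_{i+1}=Ax_i+Bu_i,\qquad y_i=Cx_i+Du_i,\tag{1}$$
with $n$ states, $n_u$ inputs, $n_y$ outputs and $H(z)=C(zI-A)^{-1}B+D$. Put $\mathcal O_L=\operatorname{col}(C,CA,\dots,CA^{L-1})$. Let $\ell$ be the least positive integer with $\operatorname{rank}\mathcal O_\ell=\operatorname{rank}\mathcal O_n$.

### A. Spectra and Excitation

We use the framework of [1], [10]. There are $E$ experiments of length $2M$, with discrete Fourier transforms taken at $z_m=e^{j\pi m/M}$, $|m|<M$. The coefficients form matrices $U,X,Y$ with columns indexed by $(e,m)$. Column $(e,-m)$ is the conjugate of column $(e,m)$.

Let $Z$ be diagonal with entry $z_m$ at $(e,m)$, and let $\Omega$ have columns $z_m\mathsf e_e$. Noise-free spectra satisfy
$$XZ=AX+BU+F\Omega,\qquad Y=CX+DU,\tag{2}$$
where column $e$ of the real matrix $F$ is the initial state minus the final state of experiment $e$.

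We identify $Y$ with the vector $\xi\in\mathbb R^{n_\xi}$, $n_\xi=En_y(2M-1)$, of its free real and imaginary parts. The input $U$ is fixed and known. The vectors $\xi$ for which (2) holds, with some conjugate-symmetric $X$ and real $F$, form an unknown affine subspace $\mathcal A$. Its direction space is denoted by $\mathcal V$.

Set $V=\operatorname{col}(U,\Omega)$ and $\Psi_L(Y)=\operatorname{col}(Y,YZ,\dots,YZ^{L-1})$. We also write $\Psi_L(\xi)$ for this matrix.

**Assumption 1 (Excitation).** $L>\ell$, and $\Psi_{L+n}(V)$ has full row rank.

This is the collective excitation condition of [1]. It is in force throughout.

### B. Noise-Free Recovery of the FRF

Fix any $z\notin\operatorname{eig}(A)$, on or off the grid. Let
$$w_L=\operatorname{col}(1,z,\dots,z^{L-1}),\qquad K=w_L\otimes I_{n_y},\qquad I_0=\operatorname{col}(I_{n_u},0_{E\times n_u}).$$
For complex matrices $\theta=(H',G)$, define the feasible set and the residual by
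$$\Theta=\{\theta:\Psi_L(V)G=w_L\otimes I_0\},\qquad r(\xi,\theta)=\Psi_L(\xi)G-KH'.$$
Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}\mathcal O_L)^\perp$. With $\chi(\lambda)=\det(\lambda I-A)$, set
$$\kappa=\sigma_{\min}(\Pi K),\qquad G^\circ=\frac{\chi(Z)}{\chi(z)}\,\Psi_{L+n}(V)^\dagger(w_{L+n}\otimes I_0).$$

**Lemma 1 (Recovery for All Initial States).**

(i) $\kappa>0$, and $\kappa\|H'-H(z)\|_F\le\|r(a,\theta)\|_F$ for all $a\in\mathcal A$ and $\theta\in\Theta$.

(ii) $\theta^\circ=(H(z),G^\circ)$ belongs to $\Theta$, and $r(a,\theta^\circ)=0$ for all $a\in\mathcal A$.

(iii) $\dim\mathcal V\le k:=En_y(L-1)$.

For an invertible real weight matrix $W$, define
$$\mathcal L_W(G)=\max_{\|W\delta\|\le1}\|\Psi_L(\delta)G\|_F,\qquad \gamma_W=\frac{\mathcal L_W(G^\circ)}{\kappa},\qquad\gamma=\gamma_I.$$
These constants depend on $z$, but not on the noise or the initial states. Since $\|\Psi_L(\delta)\|_F\le\sqrt{2L}\|\delta\|$, for $|z|=1$ we have
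$$\gamma\le\frac{\sqrt{2L(L+n)}\,\max_m|\chi(z_m)|}{\kappa\,|\chi(z)|\,\sigma_{\min}(\Psi_{L+n}(V))}.$$

## III. Setup for Robust FRF Estimation: Noise Models and Ambiguity Sets

### A. Modelling of Noisy Data

Repeating the experiments gives records $\hat\xi^{(1)},\dots,\hat\xi^{(Q)}$, with empirical law $\hat{\mathbb P}$.

**Definition 1 (Admissible Law).** A law is *admissible* if it is the law of $a+N$, where $a$ takes values in $\mathcal A$, and $N$ is symmetric and independent of $a$.

Neither $a$ nor $N$ needs to have a moment. The coordinates of $N$ may be arbitrarily dependent, so $N$ can also contain the response to symmetric process noise.

In view of Lemma 1, we seek a point near $\mathcal A$. The mean of an admissible law may not exist, and its coordinatewise median may miss $\mathcal A$. For example, consider the diagonal of $\mathbb R^2$. Let $a=(1,1)$ with probability $1/3$ and $a=0$ otherwise, and add standard Cauchy noise to the first coordinate. The first median is then positive and the second is zero.

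### B. Wasserstein and Kernel Ambiguity Sets

In [1], $W$ is block diagonal, and $\mathcal B_\varepsilon(\hat{\mathbb P})$ is the 1-Wasserstein ball for the norm $\|\delta\|_W=\sum_{e,m}\|W_{e,m}\delta_{e,m}\|$. Let $\mathcal L_1(G)=\max_{\|\delta\|_W\le1}\|\Psi_L(\delta)G\|_F$. The estimator of [1] minimizes
$$\frac1Q\sum_{q=1}^Q\|r(\hat\xi^{(q)},\theta)\|_F+\varepsilon\mathcal L_1(G).\tag{3}$$
It is defined at grid points $z_m$ where the $n_u\times E$ input matrix $U_m$ has full row rank. Its constraint has $\operatorname{col}(U_m,0)$ in place of $I_0$, and it returns $H'U_m^\dagger$. Its guarantee is $\|\hat H-H\|_F\le\gamma_mJ^\star_{\rm W}$, where $J^\star_{\rm W}$ is the optimal value of (3) and $\gamma_m$ is the constant from the proof of [1, Prop. 1].

For our ambiguity set, fix an invertible $W$ and an anchor $b\in\mathbb R^{n_\xi}$. Write
$$\zeta=W(\xi-b),\qquad \phi_{\mathbb P}(t)=\mathbb E_{\mathbb P}\,e^{jt^\top\zeta}.$$

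**Definition 2 (Kernel Ambiguity Set).** Let
$$d_W(\mathbb P,\mathbb P')=\|\phi_{\mathbb P}-\phi_{\mathbb P'}\|_t,\qquad \mathcal D_\varepsilon(\hat{\mathbb P})=\{\mathbb P:d_W(\mathbb P,\hat{\mathbb P})\le\varepsilon\}.$$

The distance $d_W$ is the Gaussian maximum mean discrepancy [17], and it does not depend on $b$. Since $\|e^{jt^\top\zeta}-e^{jt^\top\zeta'}\|_t^2=2-2e^{-\|\zeta-\zeta'\|^2/2}$, every coupling of $\xi\sim\mathbb P$ and $\xi'\sim\mathbb P'$ satisfies
$$d_W(\mathbb P,\mathbb P')\le\mathbb E\min\{\|W(\xi-\xi')\|,\sqrt2\}.\tag{4}$$
In particular, $\mathcal B_\varepsilon(\hat{\mathbb P})\subseteq\mathcal D_\varepsilon(\hat{\mathbb P})$. The larger set also allows a small amount of mass to move arbitrarily far.

## IV. Main Results: Consistent Distributionally Robust FRF Estimation

### A. Formulation of the DR FRF Estimator

Symmetric noise multiplies a characteristic function by a real factor. Wherever the product is nonzero, the noise therefore leaves the slope of the phase unchanged. We average this slope over a window on which $\phi_{\mathbb P}$ stays away from zero. Integration by parts removes the derivative, which need not exist in the absence of moments.

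**Definition 3 (Phase Centre).** For a law $\mathbb P$, define
$$\psi(t)=\mathbb E_{\mathbb P}\big[\cos(t^\top\zeta/2)\,e^{-3\|\zeta\|^2/8}\big],\qquad h=\max\{\psi-\tfrac45,0\},$$
$$\vartheta=\arctan\frac{\Im\phi_{\mathbb P}}{\max\{\Re\phi_{\mathbb P},1/4\}},$$
$$S(\mathbb P)=\mathbb E_t[h^2],\qquad T(\mathbb P)=\mathbb E_t\big[\vartheta\,(h^2t-2h\nabla\psi)\big].$$
If $S(\mathbb P)>0$, the *phase centre* of $\mathbb P$ is
$$\mu(\mathbb P)=b+W^{-1}T(\mathbb P)/S(\mathbb P).$$

Let $c(\mathbb P)=\mathbb E_{\mathbb P}e^{-\|\zeta\|^2/2}$, which measures concentration around the anchor.

**Proposition 1 (Exactness and Stability).**

(i) If $\mathbb P$ is admissible and $S(\mathbb P)>0$, then $\mu(\mathbb P)\in\mathcal A$.

(ii) Let $\mathbb P,\mathbb P'$ be any laws with $c(\mathbb P')\ge9/10$ and $d_W(\mathbb P,\mathbb P')\le1/20$. Then both phase centres exist, and
$$\|W(\mu(\mathbb P)-\mu(\mathbb P'))\|\le980\,d_W(\mathbb P,\mathbb P').$$

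We accordingly impose the following condition, which can be checked on the data:
$$c(\hat{\mathbb P})\ge9/10,\qquad 0<\varepsilon\le1/20.\tag{5}$$
The DR cost is the worst-case residual at the phase centre,
$$J(\theta)=\sup_{\mathbb P\in\mathcal D_\varepsilon(\hat{\mathbb P})}\|r(\mu(\mathbb P),\theta)\|_F.$$
Let $\hat\mu$ be $\mu(\hat{\mathbb P})$, or any approximation with $\|W(\hat\mu-\mu(\hat{\mathbb P}))\|\le20\varepsilon$. The proposed estimator is
$$(\hat H(z),\hat G)\in\arg\min_{\theta\in\Theta}\bar J(\theta),\qquad\bar J(\theta)=\|r(\hat\mu,\theta)\|_F+1000\,\varepsilon\,\mathcal L_W(G).\tag{6}$$
This is a semidefinite program whose size does not depend on $Q$. Its optimal value $\bar J^\star$ is attained, because $\bar J$ is a norm and $\Theta$ is a nonempty affine set.

**Theorem 1 (DR FRF Estimation).** Let Assumption 1 and (5) hold. Then $J(\theta)\le\bar J(\theta)$ for every $\theta\in\Theta$. If $\mathcal D_\varepsilon(\hat{\mathbb P})$ contains an admissible law, then for every $z\notin\operatorname{eig}(A)$,
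$$\|\hat H(z)-H(z)\|_F\le\kappa^{-1}\bar J^\star\le2000\,\gamma_W\,\varepsilon.\tag{7}$$

The last bound has no term that persists as $\varepsilon\to0$. When an admissible law lies in the Wasserstein ball, condition (5) is no restriction. Multiplying $W$ and $\varepsilon$ by the same small number enforces (5), and changes neither that ball nor $\gamma_W\varepsilon$.

**Remark 1 (Computation).** The integrands of $S(\hat{\mathbb P})$ and $T(\hat{\mathbb P})$ have second moments $O(n_\xi)$. Under (5), the proof of Proposition 1 gives $S(\hat{\mathbb P})\ge1/100$ and $\|T(\hat{\mathbb P})\|\le2/5$. A median-of-means estimate from $O(n_\xi\varepsilon^{-2}\log(2/\beta))$ Gaussian draws therefore gives a valid $\hat\mu$, except with probability $\beta$. Once the records are weighted, each draw costs $O(Qn_\xi)$ operations. ∎

### B. FRF Error Analysis

Let $\xi^{(q)}$ denote the records before contamination. An adversary who sees all of them may alter them, subject to
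$$\frac1Q\sum_{q=1}^Q\min\{\|W(\hat\xi^{(q)}-\xi^{(q)})\|,1\}\le\rho.\tag{8}$$
This covers small shifts of all records and arbitrary replacement of a fraction $\rho$ of them. Here we take $b$ to be a record that maximizes $c(\hat{\mathbb P})$.

**Corollary 1 (Finite-Sample Rates).** Let $W$ be deterministic, let (8) hold, and let $\beta\in(0,1)$.

(i) Suppose $\xi^{(q)}=a^{(q)}+N^{(q)}$. Let the $N^{(q)}$ be i.i.d., symmetric and independent of the sequence $a^{(q)}\in\mathcal A$, which is otherwise arbitrary. Set
$$\varepsilon=\frac{1+\sqrt{2\log(1/\beta)}}{\sqrt Q}+\sqrt2\rho.$$
With probability at least $1-\beta$, (7) holds whenever (5) does.

(ii) Suppose instead that the $\xi^{(q)}$ are i.i.d. with mean in $\mathcal A$, and that $\mathbb E\|\xi-\mathbb E\xi\|^p\le\sigma^p$ for some $p\in(1,2]$. Assume $v:=\log(2/\beta)/Q+\rho\le1/160$, and take $W=v^{1/p}I/\sigma$ and $\varepsilon=8v$. With probability at least $1-\beta$, (5) holds and, for all $z\notin\operatorname{eig}(A)$,
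$$\|\hat H(z)-H(z)\|_F\le16000\,\gamma\,\sigma\,v^{1-1/p}.$$

For $W=I/s$, the first part of (5) holds as soon as 95% of the records lie in a ball of radius $s/8$. Part (i) then gives an error of order $\gamma s(\sqrt{\log(2/\beta)/Q}+\rho)$ whenever $\varepsilon\le1/20$. By comparison, the sufficient Wasserstein radius invoked in [1, Remark 1] requires an exponential moment and decays as $Q^{-1/n_\xi}$.

If only first moments are assumed, the sample mean $\bar\xi$ can take the place of the phase centre.

**Proposition 2 (First Moments Only).** Let $\varepsilon>0$, and suppose that $\mathcal B_\varepsilon(\hat{\mathbb P})$ contains a law with mean in $\mathcal A$. Every minimizer of $\|r(\bar\xi,\theta)\|_F+\varepsilon\mathcal L_1(G)$ over $\Theta$ has FRF error at most $2\gamma_W\varepsilon$. Under the hypotheses of [1, Prop. 1], its error at $z_m$ is at most
$$\min\{\gamma_mJ^\star_{\rm W},\ 2\gamma_W\varepsilon\}.$$

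### C. Calibration of the Weights

With $W=I/s$, the scale $s$ must cover both the noise and the spread of the transients. However, $\Psi_L(\delta)G^\circ=0$ for $\delta\in\mathcal V$ by Lemma 1(ii). The weights can therefore be made small along $\mathcal V$ without increasing $\gamma_W$. We now learn such weights from the data.

**Assumption 2 (Repetitions).** The records are i.i.d. copies of $a+N+\Delta$, with $a,N$ as in Definition 1. The contamination $\Delta$ may depend on $a$ and $N$. For known $\sigma>0$ and $\rho\ge0$,
$$\Pr(\|N\|>\sigma)\le c_0/k,\qquad\mathbb E\min\{\|\Delta\|/\sigma,1\}\le\rho\le c_0/k,$$
where $k=En_y(L-1)$ and $c_0=10^{-6}$.

The calibrated estimator has three steps.

1. Form $R=\lceil8\log(1/\beta)\rceil$ disjoint groups of $\lfloor Q/R\rfloor$ records. In each group, reserve the first $Q_{\rm cal}=1000k$ records for calibration and the other $Q_{\rm id}$ for identification.
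2. In each group, set $b=\hat\xi^{(1)}$, $y_q=\hat\xi^{(q)}-b$, $\tau^2=16Q_{\rm cal}\sigma^2$ and
$$W=\Big(\tau^2I+\sum_{q=2}^{Q_{\rm cal}}y_qy_q^\top\Big)^{-1/2},\qquad\varepsilon=\frac3{\sqrt{Q_{\rm id}}}+\sqrt2\rho.$$
Solve (6) on the identification records. If (5) fails, use the estimate $0$.
3. Among Frobenius balls centred at a group estimate, find a smallest one containing more than half of the group estimates. Return its centre.

**Theorem 2 (Bound Independent of the Initial States).** There is an absolute constant $C_0$ with the following property. Let Assumptions 1 and 2 hold, let $\beta\in(0,1)$, and let $Q\ge C_0k\log(2/\beta)$. With probability at least $1-\beta$, the calibrated estimator satisfies
$$\|\hat H(z)-H(z)\|_F\le C_0\,\gamma\sqrt k\;\sigma\left(\sqrt{\frac{\log(2/\beta)}Q}+\rho\right)\tag{9}$$
simultaneously for all $z\notin\operatorname{eig}(A)$.

The next result shows that the dependence on $\sigma$, $Q$, $\beta$ and $\rho$ is optimal. We do not claim that the factor $\gamma\sqrt k$ is optimal.

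**Proposition 3 (Lower Bound).** Fix the system, the input, $z$, $\sigma$ and $\rho\le c_0/k$, and suppose $0<\log(1/(4\beta))\le Q$. For every estimator, there are a system differing from (1) at most in $D$ and a data law satisfying Assumption 2 such that, with probability at least $\beta$,
$$\|\hat H(z)-H(z)\|_F\ge\frac{\sigma}{6\|U\|_F}\left(\sqrt{\frac{\log(1/(4\beta))}Q}+\rho\right).$$

## V. Analytical Case Study

This section considers two questions:

- Is the non-vanishing error bound of [1] only an artifact of the analysis?
- Do our results cover the heavy-tailed benchmark used there?

### A. A First-Order Plant with Gaussian Noise

Let $H(z)=\alpha/(z-1+\alpha)$ with $0<\alpha<1$, so that $H(1)=1$. Take $E=1$, $M=4$, $L=2$, zero initial state and a unit input pulse at time 2. Then $U_m=z_m^{-2}$. The rows of $\Psi_3(V)$ are six consecutive powers evaluated at seven distinct nodes, so Assumption 1 holds. Let the noise vectors be i.i.d. $\mathcal N(0,I_7)$, and use identity weights in (3).

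**Proposition 4 (Inconsistency for Every Radius).** Fix $\delta\in(0,1)$, and let $\alpha$ be sufficiently small. Almost surely, for all large $Q$ and all $\varepsilon\ge0$, every minimizer of (3) at $z=1$ satisfies $|\hat H(1)|<\delta$.

The relative error thus stays above $1-\delta$, even if the radius is tuned with knowledge of the plant. On the same data, (9) with $\rho=0$ gives an error of order $Q^{-1/2}$.

### B. The Fourth-Order Benchmark

The study in [1, Sec. V] has $n=4$, $L=5$ and $M=28$, with $U_m=1$ at odd $m$ and $U_m=0$ at even $m$. A left null vector of $\Psi_9(V)$ gives polynomials $p_1,p_2$ of degree at most 8 with $p_1(z_m)U_m+z_mp_2(z_m)=0$. The 27 even nodes force $p_2=0$, and the 28 odd nodes then force $p_1=0$. Hence Assumption 1 holds.

All noise laws in that study are symmetric. Theorem 2 therefore gives the rate $Q^{-1/2}$ for each of them, including the Cauchy law. The same bound holds if the initial states are i.i.d. from any law and independent of the noise.

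## VI. Conclusion

Evaluating the residual at the phase centre gives a convex DR estimator with an error bound linear in the ambiguity radius. For i.i.d. repetitions with symmetric noise independent of the initial state, and a known noise quantile, the calibrated estimator attains the optimal rate without moments. Its bound does not depend on the size of the transients.

The absolute constants are large and have not been optimized, and we make no claim about numerical performance at small $Q$. Smaller constants, and noise that depends on the initial state, are left for future work.

## Appendix

***Proof of Lemma 1:*** (i) Iterating (2) gives
$$\Psi_L(a)=\mathcal O_LX+\mathcal T\Psi_L(V),\tag{10}$$
where $\mathcal T$ is the block Toeplitz matrix of Markov parameters of $(A,[B\ F],C,[D\ 0])$. The same iteration for the steady-state response gives
$$KH(z)=\mathcal O_L(zI-A)^{-1}B+\mathcal T(w_L\otimes I_0).$$
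Hence $\Pi r(a,\theta)=\Pi K(H(z)-H')$ for $\theta\in\Theta$, which proves the inequality.

If $Ky=\mathcal O_Lx$, comparing consecutive blocks gives $\mathcal O_{L-1}(A-zI)x=0$. Since $L-1\ge\ell$, the vector $(A-zI)x$ is unobservable. The invertible matrix $A-zI$ maps the unobservable subspace onto itself, so $x$ is unobservable and $y=Cx=0$. Thus $\kappa>0$.

(ii) The matrix $g=\Psi_{L+n}(V)^\dagger(w_{L+n}\otimes I_0)$ satisfies $VZ^ig=z^iI_0$ for $0\le i<L+n$. Hence $VZ^iG^\circ=z^iI_0$ for $0\le i<L$, and $\theta^\circ\in\Theta$. Write
$$C\operatorname{adj}(\lambda I-A)[B\ F]+\chi(\lambda)[D\ 0]=\sum_{l=0}^nP_l\lambda^l.$$
By (2), $Y\chi(Z)=\sum_lP_lVZ^l$. For $0\le i<L$, it follows that
$$YZ^iG^\circ=\chi(z)^{-1}\sum_lP_lz^{l+i}I_0=z^iH(z).$$

(iii) Passing to the observable quotient of (1), we may assume $n\le n_y(L-1)$. Consider the map $(X,F)\mapsto XZ-AX-F\Omega$ on complex matrices. Row vectors $\omega_{e,m}$ defining a functional that annihilates its range satisfy
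$$\omega_{e,m}(z_mI-A)=0,\qquad\sum_mz_m\omega_{e,m}=0.$$
Left eigenvectors for distinct eigenvalues are independent, so all $\omega_{e,m}$ vanish. The map is therefore onto, and its kernel has complex dimension $nE$. The solutions with conjugate-symmetric $X$ and real $F$ are the fixed points of an antilinear involution of this kernel, so they have real dimension $nE$. Their image under $(X,F)\mapsto CX$ contains $\mathcal V$. ∎

***Proof of Proposition 1:*** For every law, Definition 3 gives
$$0\le h\le\tfrac15,\qquad|\vartheta|\le\tfrac\pi2,\qquad\|\nabla\psi\|\le\tfrac12\sup_{s\ge0}se^{-3s^2/8}\le\tfrac12.\tag{11}$$
By dominated convergence, $\nabla\psi$ is continuous. If $h(t)>0$, then $\mathbb E|\cos(t^\top\zeta/2)|>4/5$, and so
$$\Re\phi_{\mathbb P}(t)=2\,\mathbb E\cos^2(t^\top\zeta/2)-1>\tfrac7{25}>\tfrac14.$$
Thus $\vartheta$ is a continuous argument of $\phi_{\mathbb P}$ on the open set $\{h>0\}$.

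(i) Let $v$ be a unit vector orthogonal to $W\mathcal V$. Then $v^\top W(a-b)$ has a constant value $\alpha$ on $\mathcal A$. By independence, for real $s$,
$$\phi_{\mathbb P}(t+sv)=e^{js\alpha}\;\mathbb E\,e^{jt^\top W(a-b)}\;\mathbb E\,e^{j(t+sv)^\top WN}.$$
The last factor is real by symmetry. On any interval of $s$ where $h(t+sv)>0$, the continuous function $\vartheta(t+sv)-s\alpha$ is therefore constant modulo $\pi$, and hence constant. So $\partial_v\vartheta=\alpha$ on $\{h>0\}$, and there
$$\partial_v(\vartheta h^2)=\alpha h^2+2\vartheta h\,\partial_v\psi.$$
This identity also holds at zeros of $h$. Both sides vanish there, because $\vartheta$ is bounded and $h$ is Lipschitz.

The right-hand side is bounded and continuous, so Gaussian integration by parts along $v$ gives
$$\mathbb E_t[(v^\top t)\vartheta h^2]=\alpha S(\mathbb P)+2\,\mathbb E_t[\vartheta h\,\partial_v\psi].$$
Hence $v^\top T(\mathbb P)=\alpha S(\mathbb P)$, which means $v^\top W(\mu(\mathbb P)-a)=0$ for $a\in\mathcal A$. Since this holds for every such $v$, we have $\mu(\mathbb P)\in\mathcal A$.

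(ii) Put $d=d_W(\mathbb P,\mathbb P')$, and mark the objects associated with $\mathbb P'$ by primes. Let $\tilde t$ be an independent copy of $t$. The vector $t_*=(t+\sqrt3\,\tilde t)/2$ is standard Gaussian, and for any unit vector $v$,
$$\psi(t)=\mathbb E_{\tilde t}\,\Re\phi_{\mathbb P}(t_*),\qquad\partial_v\psi(t)=3^{-1/2}\,\mathbb E_{\tilde t}\big[(v^\top\tilde t)\,\Re\phi_{\mathbb P}(t_*)\big].$$
By the Cauchy–Schwarz inequality,
$$\|h-h'\|_t\le\|\psi-\psi'\|_t\le d,\qquad\|\partial_v\psi-\partial_v\psi'\|_t\le d.$$
The map $\phi\mapsto\vartheta$ is projection onto the half-plane $\{\Re\phi\ge1/4\}$ followed by the argument, which is 4-Lipschitz there. So $\|\vartheta-\vartheta'\|_t\le4d$.

Changing one factor at a time and using (11), we obtain
$$\begin{aligned}|v^\top(T-T')|&\le\|\vartheta h^2-\vartheta'h'^2\|_t+2\|\vartheta h\,\partial_v\psi-\vartheta'h'\partial_v\psi'\|_t\\&\le\Big(\frac4{25}+\frac\pi5\Big)d+2\Big(\frac25+\frac\pi4+\frac\pi{10}\Big)d\le3.8\,d.\end{aligned}$$
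Thus $\|T-T'\|\le3.8d$. Similarly, $\|T\|\le\frac\pi2(\|h^2\|_t+\|h\|_t)\le2\sqrt S$.

Since $\mathbb E_t\psi'=c(\mathbb P')$, we have $\sqrt{S'}\ge\mathbb E_th'\ge1/10$. Also $|\sqrt S-\sqrt{S'}|\le d\le1/20$, so $\sqrt S\ge\sqrt{S'}/2>0$. Therefore
$$\begin{aligned}\Big\|\frac TS-\frac{T'}{S'}\Big\|&\le\frac1{S'}\Big(\|T-T'\|+\frac{\|T\|}S|S-S'|\Big)\\&\le100\Big(3.8+2\,\frac{\sqrt S+\sqrt{S'}}{\sqrt S}\Big)d\le980\,d.\end{aligned}$$
∎

***Proof of Theorem 1:*** By Proposition 1(ii), every $\mathbb P\in\mathcal D_\varepsilon(\hat{\mathbb P})$ has a phase centre with $\|W(\mu(\mathbb P)-\hat\mu)\|\le1000\varepsilon$. Since
$$r(\mu(\mathbb P),\theta)=r(\hat\mu,\theta)+\Psi_L(\mu(\mathbb P)-\hat\mu)G,$$
we get $J\le\bar J$.

If $\mathbb P$ is also admissible, then $a=\mu(\mathbb P)\in\mathcal A$ by Proposition 1(i). For a minimizer $\hat\theta$, Lemma 1 gives
$$\kappa\|\hat H(z)-H(z)\|_F\le\|r(a,\hat\theta)\|_F\le\bar J(\hat\theta)\le\bar J(\theta^\circ)\le2000\,\varepsilon\mathcal L_W(G^\circ).\tag{12}$$
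The last step uses $r(\hat\mu,\theta^\circ)=\Psi_L(\hat\mu-a)G^\circ$. ∎

***Proof of Corollary 1:*** Let $\mathbb P_Q$ be the empirical law of the $\xi^{(q)}$. By (4) and (8), $d_W(\hat{\mathbb P},\mathbb P_Q)\le\sqrt2\rho$. Any anchor may be used to evaluate $d_W$.

(i) Condition on the sequence $a^{(q)}$, and let $\mathbb P^\star$ be the convolution of its empirical law with the noise law. This law is admissible. With anchor $0$, $\phi_{\mathbb P_Q}$ is an average of $Q$ independent unit vectors in Gaussian $L^2$, and its mean is $\phi_{\mathbb P^\star}$. Hence $\mathbb E\,d_W(\mathbb P_Q,\mathbb P^\star)^2\le1/Q$.

Changing one record changes this distance by at most $2/Q$. McDiarmid's inequality gives
$$\Pr\big(d_W(\mathbb P_Q,\mathbb P^\star)>Q^{-1/2}+s\big)\le e^{-Qs^2/2}.$$
Take $s=\sqrt{2\log(1/\beta)/Q}$ and apply Theorem 1.

(ii) Let $\mathbb P$ be the law of $\xi^{(q)}$. The point mass $\mathbb P^\star$ at its mean is admissible. With the mean as anchor, $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^p\le v$. The inequality $|e^{js}-1-js|\le\min\{2|s|,s^2/2\}$ gives
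$$d_W(\mathbb P,\mathbb P^\star)\le\mathbb E\min\{2\|\zeta\|,\|\zeta\|^2\}\le2v.$$

The centred functions $e^{jt^\top\zeta}-\phi_{\mathbb P}$ have norm at most 2, and mean squared norm at most $\mathbb E\min\{\|\zeta\|^2,2\}\le2v$. For i.i.d. centred Hilbert-space variables with these bounds, Bernstein's inequality [19] states that their average has norm above $s$ with probability at most
$$2\exp\big(-Qs^2/(4v+4s/3)\big).$$
At $s=4v$ this is at most $\beta$. Outside that event, $d_W(\hat{\mathbb P},\mathbb P^\star)\le6v+\sqrt2\rho\le\varepsilon$.

Finally, the average of $c(\hat{\mathbb P})$ over all choices of $b$ among the records is $\|\phi_{\hat{\mathbb P}}\|_t^2\ge(1-\varepsilon)^2>9/10$. So (5) holds, and Theorem 1 applies with $\gamma_W=\gamma\sigma v^{-1/p}$. ∎

***Proof of Proposition 2:*** Let $a\in\mathcal A$ be the mean in question. Jensen's inequality gives $\|a-\bar\xi\|_W\le\varepsilon$. Let $J_0^\star$ be the optimal value. As in (12),
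$$\kappa\|\hat H(z)-H(z)\|_F\le J_0^\star\le2\varepsilon\mathcal L_1(G^\circ)\le2\varepsilon\mathcal L_W(G^\circ).$$

If $(H',G)$ is feasible in [1], then $(H'U_m^\dagger,GU_m^\dagger)\in\Theta$. The triangle inequality then gives $J_0^\star\le\|U_m^\dagger\|J^\star_{\rm W}$. The constant of [1] is $\gamma_m=\|U_m^\dagger\|/\kappa_m$, where $\kappa_m$ is defined like $\kappa$, with $\Psi_L(a)\ker\Psi_L(V)$ in place of $\operatorname{range}\mathcal O_L$. By (10), these spaces coincide if $\operatorname{col}(X,\Psi_L(V))$ has full row rank.

To verify this, suppose $\omega X+\sum_{i<L}p_iVZ^i=0$. Multiplying by $\chi(Z)$ and using (2) and Assumption 1 gives
$$\omega(\lambda I-A)^{-1}[B\ F]+\sum_{i<L}p_i\lambda^i\equiv0.$$
The polynomial and strictly proper parts vanish separately. Controllability, which is assumed in [1], gives $\omega=0$. Thus $\kappa_m=\kappa$. ∎

***Proof of Theorem 2:*** Consider one group, and let $\mathbb P$ be the law of a record. Call a record *regular* if $\|N\|\le\sigma$ and $\|\Delta\|\le\sigma$. A record is irregular with probability at most $2c_0/k$. If records $1$ and $q$ are regular, then $\|\Pi_\perp y_q\|\le4\sigma$, where $\Pi_\perp$ is the orthogonal projector onto $\mathcal V^\perp$.

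*Sensitivity.* Except with probability at most $0.002$, all calibration records are regular. Then $\|\Pi_\perp W^{-2}\Pi_\perp\|\le2\tau^2$. Lemma 1(ii) gives $\Psi_L(\delta)G^\circ=\Psi_L(\Pi_\perp\delta)G^\circ$, so
$$\gamma_W\le\gamma\|\Pi_\perp W^{-1}\|\le\sqrt2\,\tau\gamma.\tag{13}$$

*Concentration.* We use a leave-one-out leverage argument, as in [20]. Let $y=y_{Q_{\rm cal}+1}$ come from a fresh record, and put
$$\lambda=\|Wy\|^2,\qquad\Gamma=\sum_{q=2}^{Q_{\rm cal}+1}y_qy_q^\top.$$
By the Sherman–Morrison formula, $\lambda/(1+\lambda)=y^\top(\tau^2I+\Gamma)^{-1}y$.

If all $Q_{\rm cal}+1$ records are regular, then $\operatorname{tr}(\Pi_\perp\Gamma)\le\tau^2$. By Lemma 1(iii), the eigenvalues of $\Gamma$ beyond the $k$ largest then sum to at most $\tau^2$. Hence $\operatorname{tr}(\Gamma(\tau^2I+\Gamma)^{-1})\le k+1$. The $Q_{\rm cal}$ vectors in $\Gamma$ are exchangeable, and the regularity event is invariant under their permutations. Therefore
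$$\mathbb E\frac\lambda{1+\lambda}\le\frac{k+1}{Q_{\rm cal}}+\frac{2c_0(Q_{\rm cal}+1)}k\le0.0041.$$
We have $1-e^{-\lambda/2}\le\min\{1,\lambda/2\}\le\frac32\lambda/(1+\lambda)$. By Markov's inequality over the calibration records, $c(\mathbb P)\ge19/20$ except with probability at most $30\cdot0.0041=0.123$.

*Containment.* Given the calibration records, $\mathbb E\,d_W(\hat{\mathbb P},\mathbb P)^2\le1/Q_{\rm id}$. So $d_W(\hat{\mathbb P},\mathbb P)\le3/\sqrt{Q_{\rm id}}$ except with probability at most $1/9$. Since $\|W\|\le1/\sigma$, (4) places the admissible law of $a+N$ within $\sqrt2\rho$ of $\mathbb P$, and hence in $\mathcal D_\varepsilon(\hat{\mathbb P})$.

For large enough $C_0$, we have $Q_{\rm id}\ge Q/(2R)$ and $\varepsilon\le1/20$. Because $c(\mathbb P)=\mathbb E_t\phi_{\mathbb P}$, we also have $c(\hat{\mathbb P})\ge c(\mathbb P)-d_W(\hat{\mathbb P},\mathbb P)\ge9/10$. Thus (5) holds.

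*Aggregation.* The three failure probabilities sum to less than $1/4$. Call a group *good* if none of the failures occurs. By Theorem 1 and (13), a good group has error at most $\varrho=2000\sqrt2\,\tau\gamma\varepsilon$ at every $z$. By Hoeffding's inequality, more than half of the groups are good with probability at least $1-e^{-R/8}\ge1-\beta$.

As in [21], the ball selected in Step 3 then has radius at most $2\varrho$ and contains a good estimate. Its centre has error at most $3\varrho$. Substituting $\tau=4\sigma\sqrt{1000k}$ and $R\le8\log(2/\beta)$ gives (9). ∎

***Proof of Proposition 3:*** Let $\xi_U$ represent the spectrum $\mathsf e_1\mathsf e_1^\top U$, so that $0<\|\xi_U\|\le\|U\|_F$. Put
$$v=\frac{\xi_U}{\|\xi_U\|},\qquad\lambda=\log\frac1{4\beta},\qquad\delta=\frac\sigma3\sqrt{\frac\lambda Q},\qquad\alpha=\frac{\delta+\rho\sigma}{\|\xi_U\|}.$$
Fix $a\in\mathcal A$. Replacing $D$ by $D+\alpha\mathsf e_1\mathsf e_1^\top$ changes $a$ by $(\delta+\rho\sigma)v$ and changes the FRF by $\alpha$ in Frobenius norm.

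Take $\Delta=0$ for the original system and $\Delta=-\rho\sigma v$ for the modified one. For both, let $N$ be $v$ times a scalar with density $f(s)=\sigma^{-1}\cos^2(\pi s/(2\sigma))$ on $[-\sigma,\sigma]$. Assumption 2 holds in both cases, and the two record laws differ by the shift $\delta v$.

Since $\int((\sqrt f)')^2=\pi^2/(4\sigma^2)$, the Hellinger affinity of these laws is at least
$$1-\frac{\pi^2\delta^2}{8\sigma^2}\ge e^{-\lambda/(2Q)}.$$
Apply Le Cam's inequality $\int\min(p_0,p_1)\ge\frac12(\int\sqrt{p_0p_1})^2$ [22, Lemma 2.3] to the product laws. The two error probabilities of any test then sum to at least $2\beta$. Choosing the system whose FRF is nearer to $\hat H(z)$ is such a test. So for one of the two systems, the error is at least $\alpha/2$ with probability at least $\beta$. ∎

***Proof of Proposition 4:*** Since $U_0=1$, the feasible set of [1] is $\Theta$, which does not depend on $\alpha$. Let $f_Q(\theta)$ be the first term of (3), and let $f(\theta)=\mathbb E\|r(N,\theta)\|$. Conjugate-symmetric rows span $\mathbb C^7$, so $f$ is a norm in $\theta$ and $\mathcal L_1$ is a norm in $G$.

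By the strong law and convexity, $f_Q$ converges almost surely, uniformly on the unit sphere. The noise-free spectrum is $O(\alpha)$, so the limit differs from $f$ by $O(\alpha)\|\theta\|$. Fix $\eta\in(0,1/2)$. For small $\alpha$, almost surely and for all large $Q$,
$$(1-\eta)f\le f_Q\le(1+\eta)f.$$

Fix $(0,G_1)\in\Theta$, and let $(\hat H,\hat G)$ minimize (3) for some $\varepsilon\ge0$. Then $f_Q(\hat H,\hat G)\le f_Q(0,G_1)$ or $\mathcal L_1(\hat G)\le\mathcal L_1(G_1)$. In either case, $\hat G$ is bounded independently of $\alpha,\eta,\varepsilon$ and $Q$. Comparison with the feasible point $(0,\hat G)$ gives
$$f(\hat H,\hat G)-f(0,\hat G)\le4\eta f(0,\hat G).\tag{14}$$
Thus $(\hat H,\hat G)$ lies in a compact set independent of these parameters.

For $H'\ne0$, symmetry of $N$ and the triangle inequality give
$$f(H',G)\ge\mathbb E\max\{\|\Psi_L(N)G\|,\|KH'\|\}>f(0,G).$$
The last inequality is strict because $N$ is arbitrarily small with positive probability. On the part of the compact set where $|H'|\ge\delta$, the difference $f(H',G)-f(0,G)$ is therefore bounded below by a positive constant. For small $\eta$, (14) excludes this part, so $|\hat H|<\delta$. ∎
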